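\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rk}{\mathrm{rk}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}

\begin{document}

\title{Connectivity, mutual information, and $2$-level polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia recognize products of matrices by finding the zeros of a mutual information function on sets of rows. We ask how large this function can be when a set of rows and its complement share only $\rho$ dimensions.

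For the slack matrices of $d$-dimensional $2$-level polytopes, we show that the maximum is $\Theta(\rho\log(1+d/\rho))$. More precisely, every partition of the rows into two sets splits such a matrix into at most $(d+1)^\rho$ blocks, each of which is a $1$-product. The mutual information is the entropy of the block of a random column. No bound of this kind holds for general slack matrices, or for general $0/1$ matrices.

As an application, we give a polynomial time algorithm that decides whether $\{x\in[0,1]^m : Ax=b\}$ is integral, for every rational matrix $A$ of bounded branch-width. It follows that $0/1$ slack matrices of bounded branch-width can be recognized in polynomial time. In the last part of the paper, we show that a $k$-separation of a representable matroid transmits at most $k-1$ bits about a uniformly random basis.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

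The dependence between two parts of a matrix can be measured with linear algebra, by counting the dimensions they share. It can also be measured with probability, by asking how much one part of a random column reveals about the other. These measures are usually far apart. In this paper, we show that they are closely tied for the slack matrices of $2$-level polytopes, and we draw algorithmic consequences.

A \emph{slack matrix} of a polytope has a row for each inequality of a linear description and a column for each vertex. Its entries are the slacks of the vertices in the inequalities. A polytope is \emph{$2$-level} if it has a $0/1$ slack matrix. We write $[m]:=\{1,\dots,m\}$ and take logarithms in base $2$. The $1$-product of two matrices is obtained by stacking each column of the first on each column of the second.

Let $S$ be an $m\times n$ matrix, and let $(X,Y)$ be a partition of $[m]$ into non-empty sets. For a vector $x$, we let $x_X$ and $x_Y$ be its two parts. Following Aprile \emph{et al.}~\cite{ACFFHM}, we pick a column $C$ of $S$ uniformly at random and consider the mutual information
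\[
f(X):=I(C_X;C_Y).
\]
It is shown in~\cite{ACFFHM} that $f(X)=0$ exactly when $S$ is a $1$-product with respect to $(X,Y)$. This is the basis of the algorithm given there for recognizing \emph{$k$-products}. These are matrices made of $k$ blocks of columns, where each block is a $1$-product and $k-1$ special rows are the indicator vectors of all blocks but one.

Now let $d$, $d_X$ and $d_Y$ be the dimensions of the affine hulls of the columns of $S$, of their $X$-parts, and of their $Y$-parts. The \emph{connectivity} of $X$ is
\[
\rho(X):=d_X+d_Y-d .
\]
It counts the independent affine functions of a column, modulo constants, that can be computed from either part. The row partition of a $k$-product has $\rho(X)\leq k-1$ and $f(X)\leq\log k$. Only the zeros of $f$ are used in~\cite{ACFFHM}, and we ask about its other values.

\begin{center}
\emph{How large can $f(X)$ be in a slack matrix, given the connectivity $\rho(X)$?}
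\end{center}

Here is an example. The octahedron $\{x\in[0,1]^4 : x_1+x_2+x_3+x_4=2\}$ has a slack matrix consisting of the rows
\[
\left(\begin{array}{c|cccc|c}
0&1&1&0&0&1\\
0&0&0&1&1&1\\ \hline
1&1&0&1&0&0\\
1&0&1&0&1&0
\end{array}\right)
\]
and their complements. Let $X$ consist of the first two rows and their complements. Then $\rho(X)=1$, the shared function being $x_1+x_2$. The matrix splits into $1$-products, but there are three of them, one more than in a $2$-product. Our first main result says that such a splitting always exists, and that few blocks are needed.

\begin{thm}\label{thm:main1}
Let $S$ be a $0/1$ slack matrix of a polytope of dimension $d\geq1$. Let $(X,Y)$ be a partition of its rows, and let $\rho:=\rho(X)$. Then the columns of $S$ can be partitioned into $k$ blocks with the following properties.
\begin{enumerate}
\item[(i)] Each block is a $1$-product with respect to $(X,Y)$, and is either a single column or a slack matrix. Columns in different blocks differ both on $X$ and on $Y$.
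\item[(ii)] $f(X)$ is the entropy of the block containing a uniformly random column. In particular, $f(X)\leq\log k$.
\item[(iii)] $\rho+1\leq k\leq(d+1)^\rho$. Moreover, if $\rho\geq1$ and $\ell:=\log(1+d/\rho)$, then
\[
\log k\leq\rho\,(\ell+\log\ell+4).
\]
\end{enumerate}
\end{thm}

The blocks are uniquely determined by (i). The bounds are essentially optimal, for all values of the parameters.

\begin{thm}\label{thm:main2}
There is a constant $c>0$ such that the following holds. For all integers $d\geq\rho\geq1$, there are $S$ and $X$ as in Theorem~\ref{thm:main1} with
\[
\log k\geq\rho\,(\ell-1)\qquad\text{and}\qquad f(X)\geq c\rho\ell .
\]
\end{thm}

So, for $2$-level polytopes, the answer to our question is $\Theta(\rho\log(1+d/\rho))$. As $d/\rho\to\infty$, the largest value of $\log k$ is $(1+o(1))\rho\log(d/\rho)$. For $f$, we do not determine the leading constant; our proofs place it between $1/2$ and $1$.

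Both hypotheses on $S$ are needed. With $\rho(X)=1$, the slack matrix of a $3$-dimensional polytope can have $f(X)\geq\log n-2$. Also with $\rho(X)=1$, a $0/1$ matrix that is not a slack matrix can have $f(X)$ linear in $d$. See Observation~\ref{obs:needed}.

Parts (i) and (ii) of Theorem~\ref{thm:main1} are elementary. They exhibit the polytope as a glued product in the spirit of Margot~\cite{Margot}, where the gluing need not be along a simplex. Conforti and Pashkovich~\cite{CP} study when such a product is described by the inequalities of its factors, and Kharoof and Okay~\cite{KO} study the vertices of fiber products. The main content is the upper bound in (iii), for which we know of no earlier estimate better than the trivial exponential one. Its proof combines a rounding lemma with a packing of homothetic copies of a polytope, a device that goes back to Danzer and Gr\"unbaum~\cite{DG}. Upper bounds on mutual information by the size of an interface are called \emph{area laws} in physics~\cite{WVHC}.

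Theorem~\ref{thm:main1} limits the number of states in a dynamic program. This leads to our second main result. For a matrix $A$ with $m$ columns, let $A_X$ be the submatrix of columns indexed by $X$. The \emph{branch-width} of $A$ is the least $w$ for which there is a rooted binary tree with leaf set $[m]$ such that
\[
\rk(A_X)+\rk(A_{[m]\setminus X})-\rk(A)\leq w
\]
whenever $X$ is the set of leaves below a node. (The usual convention for matroids adds $1$.)

\begin{thm}\label{thm:main3}
Let $w$ be constant. There is a polynomial time algorithm that, given a rational system $Ax=b$ with $A$ of branch-width at most $w$, decides whether all vertices of $\{x\in[0,1]^m : Ax=b\}$ are integral. If they are, it also outputs their number.
\end{thm}

Deciding whether a polyhedron is integral is coNP-complete in general~\cite{PY}. The closest earlier algorithm that we know is due to Cunningham and Geelen~\cite{CG}. They solve integer programs of bounded branch-width in pseudo-polynomial time when $A$ is nonnegative. Our dynamic program uses states of the same kind as theirs, but the number of states does not depend on the entries of $A$ or $b$. Note that deciding whether the polytope in Theorem~\ref{thm:main3} has \emph{some} integral point is NP-complete for $w=1$, since this includes Subset Sum.

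Aprile \emph{et al.}~\cite{ACFFHM} conjectured that $0/1$ slack matrices can be recognized in polynomial time. They gave algorithms for $2$-level matroid base polytopes and for stable set polytopes of perfect graphs. Define the \emph{row branch-width} of $S$ as above, with leaves indexed by the rows and with $\rho(X)$ in place of the rank expression.

\begin{cor}\label{cor:slack}
Let $w$ be constant. Given $S\in\{0,1\}^{m\times n}$ of rank at least $2$ and row branch-width at most $w$, one can decide in time polynomial in $m,n$ whether $S$ is a slack matrix.
\end{cor}

The case $w=1$ already includes the non-redundant slack matrices of all $2$-level matroid base polytopes (Observation~\ref{obs:width}).

Finally, we turn to matroids that need not be $2$-level. In~\cite{ACFFHM}, $1$-sums and $2$-sums of matroids are matched with $1$-products and $2$-products, and it is pointed out that the correspondence stops there. We show that it continues in terms of information. For a matroid $M$ on $E=X\cup Y$, with $X,Y$ disjoint, let $\lambda(X):=\rk(X)+\rk(Y)-\rk(E)$.

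\begin{thm}\label{thm:main4}
Let $B$ be a uniformly random basis of $M$, and let $\lambda:=\lambda(X)$.
\begin{enumerate}
\item[(i)] If $M$ is representable over some field, then $I(B\cap X;B\cap Y)\leq\lambda$. This is tight for every $\lambda$.
\item[(ii)] For every matroid with $\lambda\geq1$, we have $I(B\cap X;B\cap Y)\leq2\lambda\log(e|E|/\lambda)$.
\end{enumerate}
\end{thm}

We do not know whether the logarithm in (ii) can be removed.

\smallskip
\noindent\textbf{Paper Outline.}
In Section~\ref{sec:blocks} we construct the blocks. In Section~\ref{sec:count} we count them, and prove Theorems~\ref{thm:main1} and~\ref{thm:main2}. Section~\ref{sec:algorithms} contains the algorithms, and Section~\ref{sec:matroids} deals with matroids.

\section{Separations and $1$-products}\label{sec:blocks}

In this section we translate our question into one about affine sections of the cube. We write $\col(S)$ for the set of columns of $S$, and rely on the following characterization.

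\begin{thm}[Gouveia \emph{et al.}~\cite{GGKPRT}]\label{thm:char}
A nonnegative matrix $S$ with $m$ rows and rank at least $2$ is a slack matrix of a polytope if and only if $\conv(\col(S))=\aff(\col(S))\cap\R^m_+$. In that case, the polytope is affinely isomorphic to $\conv(\col(S))$.
\end{thm}

Throughout Sections~\ref{sec:blocks}--\ref{sec:algorithms}, we let
\[
\calA:=\{x\in\R^m : Ax=b\},\qquad Q:=\calA\cap[0,1]^m,\qquad V:=\calA\cap\{0,1\}^m,
\]
and we assume that $Q\neq\varnothing$. Every point of $V$ is a vertex of $Q$, and $Q$ is \emph{integral} if it has no other vertex. If $S$ is a $0/1$ slack matrix and $\calA=\aff(\col(S))$, then Theorem~\ref{thm:char} shows that $Q$ is integral, $V=\col(S)$ and $\aff(Q)=\calA$.

Fix a partition $(X,Y)$ of $[m]$. For $x\in\calA$, define
\[
\pi(x):=A_Xx_X=b-A_Yx_Y .
\]
Thus $\pi(x)$ can be computed from either part of $x$. We set $R:=\pi(Q)$ and $T:=\pi(V)$. As before, $d_X$ and $d_Y$ are the dimensions of the projections of $\calA$ on $X$ and on $Y$.

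\begin{lem}\label{lem:swap}
\leavevmode
\begin{enumerate}
\item[(i)] For $p,q\in\calA$, the vector $(p_X,q_Y)$ is in $\calA$ if and only if $\pi(p)=\pi(q)$.
\item[(ii)] $\dim\pi(\calA)=d_X+d_Y-\dim\calA=\rk(A_X)+\rk(A_Y)-\rk(A)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), note that $A_Xp_X+A_Yq_Y=\pi(p)+b-\pi(q)$.

For (ii), let $\nu_X:=|X|-\rk(A_X)$ and $\nu_Y:=|Y|-\rk(A_Y)$. The fibers of $\pi$ in $\calA$ are translates of $\ker(A_X)\times\ker(A_Y)$, so $\dim\pi(\calA)=\dim\calA-\nu_X-\nu_Y$. Similarly, $d_X=\dim\calA-\nu_Y$ and $d_Y=\dim\calA-\nu_X$. Both equalities follow, since $\dim\calA=m-\rk(A)$.
\end{proof}

We denote the number in (ii) by $\rho$. It equals $\rho(X)$ when $\calA=\aff(\col(S))$. The blocks will be the sets $V_t:=\{v\in V : \pi(v)=t\}$, for $t\in T$.

\begin{lem}\label{lem:blocks}
For each $t\in T$,
\[
V_t=\{x\in\{0,1\}^X : A_Xx=t\}\times\{y\in\{0,1\}^Y : A_Yy=b-t\}.
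\]
If $Q$ is integral, then $\conv(V_t)=Q\cap\pi^{-1}(t)$.
\end{lem}

\begin{proof}
The first statement is immediate from the definition of $\pi$. Likewise, $Q\cap\pi^{-1}(t)=Q'\times Q''$, where
\[
Q':=\{x\in[0,1]^X : A_Xx=t\},\qquad Q'':=\{y\in[0,1]^Y : A_Yy=b-t\}.
\]
Pick $v\in V_t$. Then $Q'\times\{v_Y\}=\{p\in Q : p_Y=v_Y\}$. This is a face of $Q$, because $v_Y$ is a $0/1$ vector. Hence $Q'$ is integral, and by symmetry so is $Q''$.
\end{proof}

\section{Counting the blocks}\label{sec:count}

In this section we assume that $Q$ is integral, and we let $d:=\dim(Q)$. Our goal is to bound $|T|$. The idea is that the points of $T$ must be far apart, compared with the size of $R$.

\subsection{A rounding lemma}

Choose $J_X\subseteq X$ with $|J_X|=d_X$ such that, on $\calA$, the coordinates in $J_X$ determine all coordinates in $X$. Choose $J_Y\subseteq Y$ in the same way, and let
\[
N:=|J_X|+|J_Y|=\dim\calA+\rho .
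\]
Since $\pi$ is an affine function of either part, there are vectors $g_i$, for $i\in J_X\cup J_Y$, such that
\begin{equation}\label{eq:g}
\pi(p)-\pi(q)=\sum_{i\in J_X}(p_i-q_i)\,g_i=\sum_{i\in J_Y}(p_i-q_i)\,g_i\qquad\text{for all }p,q\in\calA .
\end{equation}
For $0<\theta<1$ and $t\in T$, let $R_t:=(1-\theta)t+\theta R$. This is a shrunken copy of $R$, and it is contained in $R$.

\begin{lem}\label{lem:round}
Let $t,t'\in T$ be such that $R_t\cap R_{t'}\neq\varnothing$.
\begin{enumerate}
\item[(i)] If $\theta<1/(d+1)$, then $t=t'$.
\item[(ii)] $t-t'=\sum_i\varepsilon_ig_i$, for some $\varepsilon\in\{-1,0,1\}^{J_X\cup J_Y}$ with at most $\theta N$ non-zero entries.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $v\in V_t$ and $v'\in V_{t'}$. By assumption, there are $q,q'\in Q$ such that the two points
\[
a:=(1-\theta)v+\theta q,\qquad a':=(1-\theta)v'+\theta q'
\]
of $Q$ satisfy $\pi(a)=\pi(a')$. By Lemma~\ref{lem:swap}, the point $p:=(a_X,a'_Y)$ is in $Q$. Let $z:=(v_X,v'_Y)$. This is a $0/1$ vector, not necessarily in $\calA$, and $|p_i-z_i|\leq\theta$ for all $i\in[m]$.

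Since $Q$ is integral, Carath\'eodory's theorem shows that $p$ is the expectation of a random point $W\in V$ taking at most $d+1$ values. As $W_i$ and $z_i$ are $0/1$-valued, we have
\begin{equation}\label{eq:close}
\Pr(W_i\neq z_i)=|p_i-z_i|\leq\theta\qquad\text{for all }i\in[m].
\end{equation}

(i). Some value $u$ of $W$ has probability at least $1/(d+1)>\theta$. By~\eqref{eq:close}, $u$ agrees with $z$ in every coordinate, so $z\in V$. Computing $\pi(z)$ from $z_X$ gives $t$, and computing it from $z_Y$ gives $t'$.

(ii). By~\eqref{eq:close}, some value $u$ of $W$ differs from $z$ in at most $\theta N$ coordinates of $J_X\cup J_Y$. By~\eqref{eq:g},
\[
t-t'=\big(\pi(v)-\pi(u)\big)+\big(\pi(u)-\pi(v')\big)=\sum_{i\in J_X}(z_i-u_i)\,g_i+\sum_{i\in J_Y}(u_i-z_i)\,g_i .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:count}
We have $|T|\leq(d+1)^\rho$. If moreover $\aff(Q)=\calA$ and $\rho\geq1$, then $\log|T|\leq\rho(\ell+\log\ell+4)$, where $\ell=\log(1+d/\rho)$.
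\end{prop}

\begin{proof}
Let $r:=\dim(R)\leq\rho$. We may assume $r\geq1$, as otherwise $|T|=1$. Measure volumes in $\aff(R)$, so that each $R_t$ fills a $\theta^r$ fraction of $R$. If no point lies in more than $\mu$ of the sets $R_t$, it follows that
\begin{equation}\label{eq:pack}
|T|\leq\mu\,\theta^{-r}\leq\mu\,\theta^{-\rho}.
\end{equation}
For $\theta<1/(d+1)$, Lemma~\ref{lem:round}(i) allows $\mu=1$. Letting $\theta$ tend to $1/(d+1)$ gives the first bound.

For the second, fix a point $y$ and some $t'$ with $y\in R_{t'}$. By Lemma~\ref{lem:round}(ii), the number of $t\in T$ with $y\in R_t$ is at most
\[
\sum_{j\leq\theta N}2^j\binom Nj\leq\theta^{-\theta N}\sum_{j=0}^N(2\theta)^j\binom Nj=\theta^{-\theta N}(1+2\theta)^N\leq(e^2/\theta)^{\theta N}.
\]
Here $N=d+\rho=2^\ell\rho$, and $\ell\geq1$ because $\rho\leq d$. Take $\theta:=2^{-\ell}/\ell$. Then $\theta N=\rho/\ell$ and $\log(1/\theta)=\ell+\log\ell$. By~\eqref{eq:pack},
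\[
\log|T|\leq\rho(\ell+\log\ell)+\frac\rho\ell\,(2\log e+\ell+\log\ell).
\]
To conclude, observe that $2\log e+\log\ell\leq3+2(\ell-1)\leq3\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Let $\calA:=\aff(\col(S))$, and take as blocks the sets $V_t$ for $t\in T$. By Lemma~\ref{lem:blocks}, each block is a $1$-product. Since $\pi$ is determined by either part of a column, columns in different blocks differ both on $X$ and on $Y$.

By Lemma~\ref{lem:blocks} again,
\[
\aff(V_t)\cap\R^m_+\subseteq Q\cap\pi^{-1}(t)=\conv(V_t).
\]
No column of $S$ is zero, since every vertex is missed by some facet. So a block with at least two columns has rank at least $2$, and is a slack matrix by Theorem~\ref{thm:char}. This proves (i).

Let $\tau:=\pi(C)$. This random variable is a function of $C_X$, and also of $C_Y$. Given $\tau$, the column $C$ is uniform on a product set, so its two parts are independent. Therefore
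\[
f(X)=I(C_X;\tau)+I(C_X;C_Y\mid\tau)=H(\tau),
\]
which is (ii). Finally, $T$ affinely spans the $\rho$-dimensional space $\pi(\calA)$, so $k=|T|\geq\rho+1$. The upper bounds in (iii) are given by Proposition~\ref{prop:count}.
\end{proof}

The case $k=\rho+1$ is that of the $k$-product. Indeed, $T$ is then the vertex set of a simplex. The indicator of each block is an affine function of the column, and $k-1$ of these indicators can be appended to $S$ as special rows.

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
For $s\geq1$, consider the hypersimplex $\{x\in[0,1]^{2s} : \sum_ix_i=s\}$, of dimension $2s-1$. It has a $0/1$ slack matrix with rows $x_i$ and $1-x_i$. Put the rows with $i\leq s$ in $X$. The connectivity is $1$, and the blocks correspond to the $s+1$ values of $x_1+\dots+x_s$. The value $j$ has probability $\binom sj^2/\binom{2s}s$, which is $O(1/\sqrt s)$ by Stirling's formula, uniformly in $j$. Hence the entropy $H_s$ of the block is at least $\frac12\log s-O(1)$. Since $H_s>0$ for every $s$, there is a constant $c>0$ with $H_s\geq c\log(4s)$ for all $s$.

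Now let $s:=\lfloor2^{\ell-1}\rfloor\geq1$, so that
\[
\rho(2s-1)\leq d,\qquad s+1\geq2^{\ell-1},\qquad4s\geq2^\ell .
\]
Take the Cartesian product of $\rho$ copies of the hypersimplex, splitting the rows of each copy as above. If the dimension is less than $d$, multiply by a simplex of the missing dimension, and put its rows in $X$. Connectivity and mutual information are additive over the factors, and the number of blocks is multiplicative. We get $\rho(X)=\rho$, $k=(s+1)^\rho$ and $f(X)=\rho H_s\geq c\rho\ell$.
\end{proof}

\begin{obs}\label{obs:needed}
\leavevmode
\begin{enumerate}
\item[(i)] There are slack matrices of $3$-dimensional polytopes, with $n$ arbitrarily large, such that $\rho(X)=1$ and $f(X)\geq\log n-2$.
\item[(ii)] For each $s\geq1$, there is a $0/1$ matrix with $d=4s-1$, $\rho(X)=1$ and $f(X)\geq s-1$.
\end{enumerate}
\end{obs}

\begin{proof}
We use the fact that $f(X)$ is at least the entropy of any common function of $C_X$ and $C_Y$.

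(i). Let $L\geq2$, and let $h$ be a positive, concave, piecewise linear function on $[0,L]$ whose slope changes exactly at $1,\dots,L-1$. The polytope
\[
\{(t,x,y) : 0\leq t\leq L,\ |x|\leq h(t),\ |y|\leq h(t)\}
\]
has the $n=4(L+1)$ vertices $(t,\pm h(t),\pm h(t))$, for $t=0,\dots,L$. Let $Y$ consist of the facets involving $y$. Then $d_X=d_Y=2$, and both parts of a column determine $t$.

(ii). Take as columns all $0/1$ solutions of
\[
\sum_{i=0}^{s-1}2^i(x_i+x_i')=\sum_{i=0}^{s-1}2^i(y_i+y_i'),
\]
and let $X$ index the left-hand side. The solutions include $0$, the vectors supported on one of $x_i,x_i'$ and one of $y_i,y_i'$, and the vectors supported on $x_i,x_i',y_{i+1}$. These span a space of dimension $3s+(s-1)$, which is the whole hyperplane. So $\rho(X)=1$.

Let $n_t$ be the number of pairs $(x,x')$ for which the left-hand side equals $t$. Then $n_t\leq2^s$ and $\sum_tn_t=4^s$, and fewer than $2^{s+1}$ values of $t$ occur. Hence $\sum_tn_t^2\geq2^{3s-1}$. The value $t$ has probability $n_t^2/\sum_{t'}n_{t'}^2\leq2^{1-s}$, so the entropy of the common value is at least $s-1$.
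\end{proof}

\section{Algorithms}\label{sec:algorithms}

In this section we prove Theorem~\ref{thm:main3} and Corollary~\ref{cor:slack}. We no longer assume that $Q$ is integral. The case $Q=\varnothing$ is detected by linear programming, and we leave it aside.

For constant $w$, Oum and Seymour~\cite{OS} give a polynomial time algorithm that finds a branch decomposition of width at most $w$, if one exists. It applies to any integer-valued symmetric submodular function that vanishes on the empty set and is given by an oracle. We may thus assume that we have a tree as in the definition of branch-width.

For a node $u$, let $X_u$ be the set of leaves below $u$, and let $Q_u$ be the projection of $Q$ on $X_u$. Write $\pi_u(x):=A_{X_u}x$ and $R_u:=\pi_u(Q_u)$. By Lemma~\ref{lem:swap}, $\dim(R_u)\leq w$. A vector $x\in[0,1]^{X_u}$ extends to a point of $Q$ exactly when $\pi_u(x)\in R_u$. Hence, if $u$ has children $1$ and $2$, then
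\begin{equation}\label{eq:rec}
Q_u=\{(x_1,x_2)\in Q_1\times Q_2 : \pi_1(x_1)+\pi_2(x_2)\in R_u\}.
\end{equation}

It would not be enough to keep track of the $0/1$ points of $Q_u$, because a fractional vertex can arise from two faces whose images cross. We therefore also record some faces. Call a non-empty face of $Q_u$ \emph{thin} if $\pi_u$ is injective on it. Every vertex is thin, and every thin face has dimension at most $w$. If $Q_u$ is integral, a thin face has at most $2^w$ vertices, since it projects injectively on a set of at most $w$ coordinates.

\begin{lem}\label{lem:thin}
Let $u$ have children $1$ and $2$. Every thin face $F$ of $Q_u$ is contained in $F_1\times F_2$, for some thin faces $F_1$ of $Q_1$ and $F_2$ of $Q_2$.
\end{lem}

\begin{proof}
Let $(x_1,x_2)$ be in the relative interior of $F$, and let $F_i$ be the smallest face of $Q_i$ containing $x_i$. Since $F_1\times F_2$ is a face of $Q_1\times Q_2\supseteq F$, it contains $F$.

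Suppose that $F_1$ is not thin. Then there is a small vector $\delta\neq0$ with $\pi_1(\delta)=0$ and $x_1\pm\delta\in F_1$. By~\eqref{eq:rec}, both points $(x_1\pm\delta,x_2)$ are in $Q_u$. Their midpoint is in $F$, so they are both in $F$. But they have the same image under $\pi_u$, a contradiction. The argument for $F_2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main3}]
We process the tree from the leaves to the root. At each node $u$, we either reject, or establish the following three facts.
\begin{enumerate}
\item[(a)] $Q_u$ is integral.
\item[(b)] The set $T_u$ of images under $\pi_u$ of the vertices of $Q_u$ has size at most $(m+1)^w$.
\item[(c)] We have a list $\mathcal L_u$ of thin faces of $Q_u$, each given by its vertices. Every image of a thin face under $\pi_u$ is the image of exactly one face in the list.
\end{enumerate}
An image in (c) is the convex hull of at most $2^w$ points of $T_u$. So $|\mathcal L_u|$ is polynomial in $m$.

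At a leaf, $Q_u$ is an interval, which we compute by linear programming. We reject if an endpoint is fractional. Otherwise, $\mathcal L_u$ is found by inspection.

Now let $u$ have children $1$ and $2$. For each pair $(F_1,F_2)\in\mathcal L_1\times\mathcal L_2$, consider
\[
G:=Q_u\cap(F_1\times F_2),
\]
which is a possibly empty face of $Q_u$. It is a projection of an explicitly given polytope, so we can optimize over it and test membership in polynomial time. Its $0/1$ points are among the at most $4^w$ vertices of $F_1\times F_2$, and we list them. We compute a linear description of their convex hull, and check by linear programming that it is valid for $G$. If there are no $0/1$ points, we check instead that $G$ is empty. This decides whether $G$ is integral, and we reject if it is not.

If all pairs pass this test, we collect the faces of the polytopes $G$ on which $\pi_u$ is injective. Keeping one face for each image gives $\mathcal L_u$. Finally, we reject if $\mathcal L_u$ contains more than $(m+1)^w$ single vertices. All these steps take polynomial time.

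Suppose first that $Q$ is integral. Then every $Q_u$ is the convex hull of the projection of $V$. So $Q_u$ and all its faces are integral, and (b) holds by Proposition~\ref{prop:count}. Hence we never reject.

Conversely, suppose that (a)--(c) hold at both children, and that we do not reject at $u$. Let $F$ be a thin face of $Q_u$. By Lemma~\ref{lem:thin}, it is a face of $G':=Q_u\cap(F_1'\times F_2')$, for some thin faces $F_i'$ of $Q_i$. Let $F_i\in\mathcal L_i$ have the same image as $F_i'$. There is an affine bijection $\varphi_i:F_i'\to F_i$ with $\pi_i\circ\varphi_i=\pi_i$. By~\eqref{eq:rec}, the map $\varphi:=(\varphi_1,\varphi_2)$ takes $G'$ onto the polytope $G$ associated with $(F_1,F_2)$.

Since $G$ is integral, its vertices are vertices of $F_1\times F_2$. Thus the vertices of $G'$ are vertices of $F_1'\times F_2'$, and so are $0/1$ vectors. Taking $F$ to be an arbitrary vertex of $Q_u$ proves (a). Moreover, $\varphi(F)$ is a thin face of $G$ with the same image as $F$. This proves (c), and (b) follows from the last test.

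At the root we have $Q_u=Q$. Therefore the algorithm reaches the end without rejecting if and only if $Q$ is integral.

To count the vertices, let $n_u(t)$ be the number of vertices of $Q_u$ with image $t\in T_u$. By~\eqref{eq:rec}, $n_u(t)$ is the sum of $n_1(t_1)n_2(t_2)$ over all $t_1\in T_1$ and $t_2\in T_2$ with $t_1+t_2=t$. The answer is $n_u(b)$ at the root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slack}]
Compute equations $Ax=b$ for $\calA:=\aff(\col(S))$. By Lemma~\ref{lem:swap}, the branch-width of $A$ equals the row branch-width of $S$. By Theorem~\ref{thm:char}, $S$ is a slack matrix if and only if the following all hold: $\calA\cap\R^m_+\subseteq[0,1]^m$; the polytope $Q$ is integral; and the number of vertices of $Q$ equals the number of distinct columns of $S$. We check the first condition by linear programming, and the other two by Theorem~\ref{thm:main3}.
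\end{proof}

\section{Matroid base polytopes}\label{sec:matroids}

We first relate Corollary~\ref{cor:slack} to the class of matroids treated in~\cite{ACFFHM}.

\begin{obs}\label{obs:width}
A non-redundant slack matrix of a $2$-level matroid base polytope has row branch-width at most $1$.
\end{obs}

\begin{proof}
By Grande and Sanyal~\cite{GS}, the matroid is built from uniform matroids by $1$-sums and $2$-sums. By the description of $2$-sums recalled in~\cite[Section 4]{ACFFHM}, its base polytope is affinely isomorphic to a section of a cube. This section has one cardinality equation for each uniform matroid, and one equation $x_p+y_p=1$ for each $2$-sum. The $2$-sums form a forest on the uniform matroids, which we root.

Start with both rows $x_e$ and $1-x_e$ for every variable, and merge them. At each node of the forest, merge the variables one at a time, leaving the variable linked to the parent for last. A variable linked to a child is first merged with all rows of that child's subtree. Every set formed in this way interacts with its complement through at most one number, namely a single variable or a partial sum in one cardinality equation. Finally, merge the components of the forest. Deleting redundant rows does not increase $\rho$.
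\end{proof}

We now prove Theorem~\ref{thm:main4}. The next lemma uses Shtarkov's normalized maximum likelihood distribution~\cite{Shtarkov}. It also uses the triangular argument familiar from the skew Bollob\'as inequality~\cite{Frankl,Lovasz}.

\begin{lem}\label{lem:rank}
Let $D$ be a non-zero matrix over any field, and let $(\alpha,\beta)$ be the position of a uniformly random non-zero entry of $D$. Then $I(\alpha;\beta)\leq\log\rk(D)$.
\end{lem}

\begin{proof}
We may assume that $D$ has no zero row or column. Let $\deg(i)$ be the number of non-zero entries in row $i$, and order the rows by non-decreasing degree. For a column $j$, let $i(j)$ be the first row with a non-zero entry in that column. Set
\[
Z:=\sum_j\frac1{\deg(i(j))},\qquad q(j):=\frac1{Z\deg(i(j))}.
\]
Each row of the form $i(j)$ is non-zero in a column where all earlier rows vanish. So these rows are linearly independent. Each of them contributes at most $1$ to $Z$, and hence $Z\leq\rk(D)$.

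If $D_{ij}\neq0$, then $\Pr(\beta=j\mid\alpha=i)=1/\deg(i)\leq Zq(j)$. Since $q$ is a probability distribution, Gibbs' inequality gives
\[
I(\alpha;\beta)\leq\sum_{i,j}\Pr(\alpha=i,\beta=j)\log\frac{\Pr(\beta=j\mid\alpha=i)}{q(j)}\leq\log Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main4}]
(i). Let $r:=\rk(E)$, and represent $M$ by a matrix with $r$ rows. After row operations, the rows split into sets $K_X,K,K_Y$, with $|K|=\lambda$, such that the columns in $X$ vanish on $K_Y$ and the columns in $Y$ vanish on $K_X$. To see this, extend a basis of the intersection of the spans of $X$ and $Y$ to a basis of each span.

Define a matrix $D$ whose rows are indexed by the sets $U\subseteq X$ and whose columns are indexed by the sets $U'\subseteq Y$. If $|U|+|U'|=r$, the entry is the determinant of the columns $U$ followed by the columns $U'$. Otherwise, it is zero. The non-zero entries of $D$ correspond to the bases of $M$.

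In the Laplace expansion along the columns $U$, only the row sets $K_X\cup K'$ with $K'\subseteq K$ can contribute. For fixed $K'$, the contribution is a function of $U$ times a function of $U'$, where each function is zero on sets of the wrong size. Thus $\rk(D)\leq2^\lambda$, and Lemma~\ref{lem:rank} gives the bound.

Equality holds for the $1$-sum of $\lambda$ pairs of parallel elements, when $X$ contains one element of each pair.

(ii). Let $\kappa$ be the number of bases of $M/X$, and let $\sigma:=\sum_{j\leq\lambda}\binom{|E|}j\leq(e|E|/\lambda)^\lambda$. For every basis $B$, the set $B\cap Y$ spans $M/X$ and has at most $\rk(Y)=\rk(M/X)+\lambda$ elements. So it consists of a basis of $M/X$ and at most $\lambda$ further elements. It follows that $H(B\cap Y)\leq\log(\kappa\sigma)$.

Given $B\cap X=U$, the set $B\cap Y$ is a uniformly random basis of the restriction $M'$ of $M/U$ to $Y$. Every basis of $M/X$ is independent in $M'$, so it extends to a basis of $M'$. Each basis of $M'$ contains at most $\sigma$ bases of $M/X$. Hence $M'$ has at least $\kappa/\sigma$ bases, and $H(B\cap Y\mid B\cap X)\geq\log(\kappa/\sigma)$. Subtracting the two entropies gives the bound $2\log\sigma$.
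\end{proof}

\end{document}
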